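\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\av}{{\bf a}}
\newcommand{\ev}{{\bf e}}
\newcommand{\gv}{{\bf g}}
\newcommand{\uv}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\xv}{{\bf x}}
\newcommand{\yv}{{\bf y}}
\newcommand{\zv}{{\bf z}}
\newcommand{\muv}{{\boldsymbol\mu}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\E}{E}
\let\P\relax
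\DeclareMathOperator{\P}{P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{The Optimal Size of Deep Networks for Classifying GMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any collection of Gaussian mixture models (GMMs) in $\Real^n$, with $k$ components in total and arbitrary means and covariances, can be classified to within $\epsilon$ of the Bayes error by a deep network with $O(n\sqrt k+(n+k)\log(nk/\epsilon))$ neurons. Conversely, $\Omega(n\sqrt k)$ neurons are needed to beat random guessing by a constant, at any depth and with unrestricted weights. The optimal size is therefore $\Theta(n\sqrt k)$ for $\log^2n\le k\le n^2/\log^2n$, whereas earlier constructions use at least $nk$ neurons. For well-conditioned mixtures with $k\le n$, the size drops to $O(n\log n)$. This last saving requires depth nearly linear in $k$.
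\end{abstract}

\section{Introduction}

Deep neural networks classify speech, images and text with far fewer neurons than general approximation theory calls for. Jalali, Nuzman and Saniee \cite{JNS} proposed to explain this through the form of the data. Features are often well modeled by Gaussian mixture models (GMMs), and they showed that two hidden layers with $O(n)$ neurons approximate the optimal classifier of a collection of GMMs in $\Real^n$.

That count is per Gaussian. The construction builds a separate subnetwork for each component, so $k$ components cost of order $nk$ neurons. It also assumes that the eigenvalues of the covariances lie between two positive constants. Both points matter for the proposed explanation. GMMs fit real data because they may have many components, and because those components may be nearly degenerate.

This leaves open how many neurons the classification of GMMs really takes. One possibility is that costs add up: each component has its own $n$ principal axes, and the network needs a neuron for each axis. The other is that a deep network can share its neurons among components that have nothing in common. We show that the second is true, and we determine the extent of the sharing up to a constant factor.

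\subsection{Background}

As far as we know, the $O(nk)$ bound of \cite{JNS} has not been improved. Zhou and Huo \cite{ZH} treat deep ReLU networks and general covariances. Their networks have layers of width of order $nk$, and their depth depends on the means and on the smallest eigenvalue. We know of no lower bound for deep networks that reflects both $n$ and $k$.

Our results are the following, stated here for fixed accuracy.
\begin{itemize}
\item Every GMM can be classified with $O(n\sqrt k+(n+k)\log(nk))$ neurons. Nothing is assumed about separation, weights, means or condition numbers (Theorem~\ref{thm:general}).
\item Some GMMs need $\Omega(n\sqrt k)$ neurons, whatever the depth, the wiring and the precision of the weights. In fact any model built from the usual operations needs $\Omega(kn^2)$ real parameters, as many as the mixture itself has (Theorem~\ref{thm:lower}).
\item If the means, covariances and inverse covariances are polynomially bounded, $O((n+k)\log(nk))$ neurons suffice (Theorem~\ref{thm:bounded}). So $n$ components cost about as much as one.
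\item For $k\le n$, this near-linear size requires nearly $k$ layers (Theorem~\ref{thm:depth}). With two hidden layers and polynomially bounded weights, nearly $nk$ neurons are needed to get a nontrivial hinge loss (Theorem~\ref{thm:two}).
\end{itemize}

\subsection{Notations}

Vectors are written in bold, and $[k]=\{1,\ldots,k\}$. The Euclidean norm is $\norm{\cdot}$, the operator norm is $\norm{\cdot}_{\rm op}$, and $t_+=\max(t,0)$. Logarithms are natural. Constants in $O(\cdot)$ are absolute unless a subscript or the context says otherwise.

\subsection{Neural networks, their size and the activation function $\sigma$}\label{sec:nets}

\textit{Networks.} A network with $L$ hidden layers computes
\[
f=T^{[L+1]}\circ\sigma\circ T^{[L]}\circ\cdots\circ\sigma\circ T^{[1]},
\]
where $T^{[\ell]}:\Real^{n_{\ell-1}}\to\Real^{n_\ell}$ is affine and $\sigma$ acts on each coordinate. As in \cite{JNS}, its size is the number $N=n_1+\cdots+n_L$ of hidden nodes, or neurons. With $c$ classes there are $c$ outputs, and the network declares the first class whose output is largest. With two classes we use the labels $\pm1$, and may equivalently take the sign of a single output.

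\medskip\noindent
\textit{The activation function.} Our constructions use the ReLU, $\sigma(t)=t_+$, and Remark~\ref{rem:sigmoid} transfers them to the sigmoid. The main lower bound covers every \emph{definable} $\sigma$. This means that the graph of $\sigma$ is definable, with real parameters, in a fixed o-minimal expansion of the real field \cite{vdD}. By Wilkie's theorem \cite{Wilkie}, one such structure contains all functions obtained by finitely many arithmetic operations, comparisons, exponentials and logarithms. Examples are the ReLU, threshold, sigmoid, $\tanh$, softplus and softmax functions. Some restriction is unavoidable, because for a specially built $\sigma$, $O(n)$ nodes approximate every continuous function on a cube \cite{MP}.

\subsection{GMMs and their Bayes error}

A GMM has components $j\in[k]$, with weights $\pi_j\ge0$ summing to one and densities $p_j$ of $\Nc(\muv_j,\Sigma_j)$, where $\Sigma_j$ is positive definite. Nonempty sets $\Tc_1,\ldots,\Tc_c$ partition $[k]$ into classes. A data point is generated by drawing $j$ with probability $\pi_j$ and then $\xv$ from $p_j$. Its label $Y$ is the class of $j$. The discriminant functions and the Bayes error are
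\[
d_i(\xv)=\sum_{j\in\Tc_i}\pi_jp_j(\xv),\qquad e^*=1-\int\max_id_i(\xv)\,d\xv .
\]
We write $\err(f)$ for the probability that $f$ declares a class other than $Y$.

\begin{definition}
Let $\kappa\ge1$. The Gaussian $\Nc(\muv,\Sigma)$ is \emph{$\kappa$-bounded} if $\norm{\muv}\le\kappa$ and $\kappa^{-1}I_n\preceq\Sigma\preceq\kappa I_n$. A GMM is $\kappa$-bounded if all its components are.
\end{definition}

\section{Connection between classification and partial discriminant functions}

Our networks evaluate only some of the components, and the choice depends on the input. For $\Jc\subseteq[k]$, define the partial discriminant functions
\[
d_i^{\Jc}(\xv)=\sum_{j\in\Tc_i\cap\Jc}\pi_jp_j(\xv).
\]
Little is lost if $\Jc$ usually contains the component that generated $\xv$.

\begin{lemma}\label{lem:partial}
Let $\Jc(\xv)\subseteq[k]$ depend measurably on $\xv$, and let $\alpha=\P(j\notin\Jc(\xv))$, where $j$ is the generating component. Suppose that a possibly randomized classifier always declares a class $i$ with
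\[
d_i^{\Jc(\xv)}(\xv)\ge(1-\delta)\max_{i'}d_{i'}^{\Jc(\xv)}(\xv).
\]
Then its error is at most $e^*+\alpha+\delta$.
\end{lemma}

\begin{proof}
We have $\max_id_i^{\Jc(\xv)}(\xv)\ge\max_id_i(\xv)-\sum_{j\notin\Jc(\xv)}\pi_jp_j(\xv)$, and the right side integrates to $1-e^*-\alpha$. Since $d_i\ge d_i^{\Jc}$, the classifier is correct with probability at least $(1-\delta)(1-e^*-\alpha)$.
\end{proof}

The hypothesis is void where $\Jc(\xv)=\emptyset$. We use this to discard the inputs on which a network misbehaves.

\section{Sufficiency of $O(n\sqrt k)$ nodes}\label{sec:upper}

\subsection{Overview}

The Bayes classifier depends on $k$ quadratic forms, and evaluating one of them takes about $n$ multiplications. Suppose, however, that the input $\yv$ and the matrices $A_j$ have integer entries. For a large base $E$, the single form
\[
\yv^T\Big(\sum_jE^{-j}A_j\Big)\yv=\sum_jE^{-j}\,\yv^TA_j\yv
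\]
has all $k$ values as its digits. One evaluation and $k$ digit extractions then replace $k$ evaluations. This gives our first result.

\begin{theorem}\label{thm:bounded}
Let $\epsilon\in(0,1/2]$ and $Z=nk\kappa/\epsilon$. For every $\kappa$-bounded GMM there is a ReLU network $f$ with $O((n+k)\log Z)$ nodes and $O(k\log Z)$ layers such that $\err(f)\le e^*+\epsilon$.

For two classes there is also a network of this size and depth with one output, parameters of magnitude $Z^{O(1)}$, and hinge loss $\E(1-Yf(\xv))_+\le2(e^*+\epsilon)$.
\end{theorem}

The method starts by rounding $\xv$ to a grid that resolves every component, and the cost of rounding grows with $\kappa$. For a general GMM no single grid will do. Our main positive result removes this dependence completely.

\begin{theorem}\label{thm:general}
Let $\epsilon\in(0,1/2]$. For every GMM in $\Real^n$ with $k$ components there is a ReLU network $f$ with
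\[
O\Big(n\sqrt k+(n+k)\log\frac{nk}{\epsilon}\Big)
\]
nodes such that $\err(f)\le e^*+\epsilon$.
\end{theorem}

The network works in three steps.
\begin{itemize}
\item It uses one linear measurement per component to find a component $a$ whose shape and position agree with those of the generating component up to polynomial factors.
\item It whitens $\xv$ with respect to $a$. Applying one of $k$ stored matrices, chosen by the input, costs only $O(n\sqrt k)$ nodes.
\item In the new coordinates the relevant components are polynomially bounded, and it evaluates them all at once.
\end{itemize}

\subsection{The construction}

The three lemmas below carry out these steps. They are proved in Appendices~\ref{app:pack}--\ref{app:select}. In the first, note that the means, covariances and weights enter only through the matrix $M$.

\begin{lemma}\label{lem:pack}
Fix $n$, $k$, $\kappa$, $\epsilon\in(0,1/2]$ and the partition into classes, and let $Z=nk\kappa/\epsilon$. There are a bounded set $\Gc\subset\Real^n$, a ReLU network $\Phi:\Real^n\to\Real^{n+1}$ with $O(n\log Z)$ nodes in $O(\log Z)$ layers, and a ReLU network $\Psi:\Real^{n+1}\times\Real^{n+1}\to\Real^c$ with $O((n+k)\log Z)$ nodes in $O(k\log Z)$ layers, with the following properties.
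\begin{enumerate}
\item[(i)] $\Gc$ has probability at least $1-\epsilon/k$ under every $\kappa$-bounded Gaussian.
\item[(ii)] Let $\Jc\subseteq[k]$ index any $\kappa$-bounded components with weights in $[\epsilon/k,1]$. There is a matrix $M$ such that, for each $\uv\in\Gc$, one entry of $\Psi(\Phi(\uv),M\Phi(\uv))$ exceeds the others by at least $1/2$, and its index $i$ satisfies $d_i^{\Jc}(\uv)\ge(1-6\epsilon)\max_{i'}d_{i'}^{\Jc}(\uv)$.
\end{enumerate}
\end{lemma}

For a component $a$, let $U_a(\xv)=\Sigma_a^{-1/2}(\xv-\muv_a)$.

\begin{lemma}\label{lem:chart}
Let $\epsilon\in(0,1/2]$ and $\kappa=16k^2n^2(3k/\epsilon)^4$. For every GMM there is a ReLU network of constant depth with $O(k)$ nodes and the following property. For every $l\in[k]$, with probability at least $1-2\epsilon$ over $\xv\sim p_l$, its output is the $a$-th standard basis vector of $\Real^k$, for some $a$ such that the image of $p_l$ under $U_a$ is $\kappa$-bounded.
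\end{lemma}

Arrange $[k]$ in a square array of side $\lceil\sqrt k\rceil$. The \emph{address} of $a$ consists of the indicator vectors of its row and of its column. It is a linear function of the $a$-th standard basis vector.

\begin{lemma}\label{lem:select}
Let $M_1,\ldots,M_k$ be matrices of the same shape, with at most $n+1$ rows and columns, and let $R>0$. A ReLU network with two hidden layers and $O(n\sqrt k)$ nodes maps $\vv$ and the address of $a$ to $M_a\vv$, whenever $\norm{\vv}\le R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Apply Lemma~\ref{lem:pack} with $\Jc=\{j:\pi_j\ge\epsilon/k\}$, and let $f(\xv)=\Psi(\Phi(\xv),M\Phi(\xv))$. Multiplication by $M$ is absorbed in an affine layer. Use Lemma~\ref{lem:partial} with $\Jc(\xv)=\Jc$ on $\Gc$ and $\Jc(\xv)=\emptyset$ elsewhere. Then $\alpha\le2\epsilon$, so $\err(f)\le e^*+8\epsilon$. Now rescale $\epsilon$. The hinge loss is treated at the end of Appendix~\ref{app:pack}.
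\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\kappa$ from Lemma~\ref{lem:chart}, and $\Gc,\Phi,\Psi$ from Lemma~\ref{lem:pack}. Then $\log Z=O(\log(nk/\epsilon))$. Let $\Jc_a$ be the set of components of weight at least $\epsilon/k$ whose images under $U_a$ are $\kappa$-bounded. Let $M_a$ be the matrix that Lemma~\ref{lem:pack} provides for these images.

The network finds the address of $a$ by Lemma~\ref{lem:chart}, and then computes
\[
\uv=U_a(\xv),\qquad \yv=\Phi(\uv),\qquad \vv=M_a\yv,\qquad f(\xv)=\Psi(\yv,\vv).
\]
The first and third operations use Lemma~\ref{lem:select}, the first with the input $(\xv,1)$. We copy $\xv$ and $\yv$ through $O(1)$ layers, and the address through $O(\log Z)$ layers. The total size is as claimed.

Choose a ball that contains $\xv$ with probability at least $1-\epsilon$. Take the radii in Lemma~\ref{lem:select} large enough for this ball and for $\Phi(\Gc)$. Set $\Jc(\xv)=\Jc_a$ if $\xv$ lies in the ball, the network of Lemma~\ref{lem:chart} outputs the $a$-th basis vector, and $U_a(\xv)\in\Gc$. Otherwise set $\Jc(\xv)=\emptyset$. A change of coordinates multiplies all densities by the same Jacobian, so the hypothesis of Lemma~\ref{lem:partial} holds with $\delta=6\epsilon$.

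The generating component $l$ can be missing from $\Jc(\xv)$ in four ways. We may have $\pi_l<\epsilon/k$, or $\xv$ may lie outside the ball; each has probability at most $\epsilon$. The event of Lemma~\ref{lem:chart} may fail, with probability at most $2\epsilon$. Finally, we may have $U_a(\xv)\notin\Gc$ for one of the at most $k$ indices $a$ with $l\in\Jc_a$. By Lemma~\ref{lem:pack}(i), this has probability at most $\epsilon$. Hence $\err(f)\le e^*+11\epsilon$, and we rescale $\epsilon$.
\end{proof}

\begin{remark}\label{rem:sigmoid}
The bounds on size, depth and classification error in both theorems hold for any continuous $\sigma$ that has limits $0$ at $-\infty$ and $1$ at $+\infty$, and is $C^2$ near a point where $\sigma''\ne0$. Indeed, $t\sigma(\lambda t)\to t_+$ uniformly on compact sets as $\lambda\to\infty$. One layer computes $s=\sigma(\lambda t)$ and approximates $t$ by a first difference of $\sigma$. The next approximates $ts=((t+s)^2-(t-s)^2)/4$ by second differences, as in \cite{JNS}. So $O(1)$ nodes replace each ReLU, to any accuracy on a compact set. The inputs with $\Jc(\xv)\neq\emptyset$ form a bounded set, and the margin $1/2$ preserves the decision on them.
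\end{remark}

\section{Necessity of $\Omega(n\sqrt k)$ nodes at any depth}\label{sec:lower}

A GMM has about $kn^2$ parameters, and a network with $N\ge n$ nodes has $O(N^2)$. This suggests the bound $n\sqrt k$, but comparing the two counts proves nothing. Theorem~\ref{thm:bounded} handles all bounded GMMs by adjusting only the $(n+1)^2$ entries of $M$, because one real weight can store many approximate numbers. We show that nearly degenerate components defeat every such encoding, even if only a small advantage over guessing is required.

\begin{theorem}\label{thm:lower}
Let $\eta\in(0,1/4)$, $n\ge130/\eta$ and $k\ge2$. Let $F:\Real^W\times\Real^n\to\{\pm1\}$ be definable, with
\[
W<\eta^3kn^2/120 .
\]
Then there is a two-class GMM with at most $k$ components, all of mean zero, such that $e^*\le\eta$, while $\err(F(\omega,\cdot))\ge\frac12-\eta$ for every $\omega\in\Real^W$.
\end{theorem}

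Fix a definable activation. All two-class networks with at most $N$ hidden nodes belong to one definable family with $W\le(N+2)(N+n+1)$: order the nodes, and connect each to the inputs and to all earlier nodes. This family also includes networks with skip connections. Choosing $\eta$ with $2\eta+\epsilon<1/2$ and using Theorem~\ref{thm:general}, we obtain the following.

\begin{corollary}
Fix $\epsilon\in(0,1/2)$, and let $\sigma$ be the ReLU or the sigmoid. Let $N(n,k)$ be the least $N$ such that every GMM in $\Real^n$ with at most $k$ components is classified with error at most $e^*+\epsilon$ by some network with at most $N$ nodes. For all large $n$,
\[
N(n,k)=\Theta_\epsilon\big(n\sqrt k\big)\qquad\text{whenever}\qquad\log^2n\le k\le n^2/\log^2n .
\]
The lower bound holds for every $k\ge2$.
\end{corollary}

The proof uses Gaussians of thickness $\delta$ around subspaces. If $W$ is small, a single parameter vector $\omega$ must serve a high-dimensional continuum of subspaces. Averaging over that continuum blurs the thin directions, which are the ones that carry the label. The next lemma, proved in Appendix~\ref{app:fiber}, says that the continuum is asymptotically flat at scale $\delta$.

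\begin{lemma}\label{lem:fiber}
Let $\Theta\subseteq\Real^m$ be nonempty, open and definable. Let $\Sc\subseteq\Theta\times(0,1)$ be definable, and suppose that for each $\theta\in\Theta$ it contains $(\theta,\delta)$ for all small $\delta>0$. Let $\omega:\Sc\to\Real^W$ be definable. Then there are $\theta^\circ\in\Theta$ and a linear subspace $\Vc\subseteq\Real^m$ of codimension at most $W$ with the following property. For each $b\in\Vc$ and all small $\delta$, there is $\theta^\delta$ with $(\theta^\delta,\delta)\in\Sc$ and
\[
\omega(\theta^\delta,\delta)=\omega(\theta^\circ,\delta),\qquad\theta^\delta=\theta^\circ+\delta b+o(\delta)\quad\text{as }\delta\to0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{The mixtures.} Let $K=\lfloor k/2\rfloor$, $r=\lfloor n/2\rfloor$, $r'=n-r$ and $h=8/\sqrt{\eta r}$. Note that $h\le1$. Draw $\xi=(j,Y,\uv,\zv)$ as follows. The index $j\in[K]$ and the label $Y\in\{\pm1\}$ are uniform, $\uv\sim\Nc({\bf0},I_{r'})$, and these three are independent. Given them, $\zv\sim\Nc({\bf0},I_r)$ if $Y=-1$, and $\zv\sim\Nc({\bf0},(1+h)I_r)$ if $Y=1$.

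Let $\theta=(\theta_1,\ldots,\theta_K)$ be a tuple of $r\times r'$ matrices, viewed as a point of $\Real^m$ with $m=Krr'$. For $\delta>0$, put
\[
\xv(\theta,\delta,\xi)=(\uv,\ \theta_j\uv+\delta\zv).
\]
This defines a GMM with $2K$ centered components. Write $e(\omega,\theta,\delta)$ for the error of $F(\omega,\cdot)$ on it.

Let $\Theta$ be the set of tuples of distinct matrices. For $\theta\in\Theta$, the vectors $\theta_1\uv,\ldots,\theta_K\uv$ are almost surely distinct. So $j$, and with it $\zv$, can be recovered from $\xv$ with probability tending to one as $\delta\to0$. By Chebyshev's inequality, comparing $\norm{\zv}^2$ with $r(1+h/2)$ gives the wrong label with probability at most $8(1+h)^2/(rh^2)\le\eta/2$. Thus $e^*\le\eta$ for all small $\delta$.

Suppose that the conclusion of the theorem fails. Then for every $\theta\in\Theta$ and all small $\delta$, some $\omega$ has $e(\omega,\theta,\delta)<\frac12-\eta$.

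\medskip\noindent
\textit{A definable choice of parameters.} The error $e$ is an integral and need not be definable, so we replace it by a finite average. The sets $\{\xi:F(\omega,\xv(\theta,\delta,\xi))\ne Y\}$, indexed by $(\omega,\theta,\delta)$, form a definable family. Such a family has finite VC dimension \cite{Laskowski}. By the uniform law of large numbers \cite{VC}, there is one finite sample of values of $\xi$ whose empirical error $\hat e$ satisfies $|\hat e-e|\le\eta/4$ for all $(\omega,\theta,\delta)$. The function $\hat e$ is definable.

Let $\Sc$ be the set of $(\theta,\delta)\in\Theta\times(0,1)$ for which some $\omega$ has $\hat e<\frac12-\frac{3\eta}4$. By definable choice \cite[Ch.~6]{vdD}, such an $\omega$ can be selected by a definable map $\omega(\theta,\delta)$. Hence
\begin{equation}\label{eq:choice}
e(\omega(\theta,\delta),\theta,\delta)<\tfrac12-\tfrac\eta2\qquad\text{on }\Sc .
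\end{equation}
Apply Lemma~\ref{lem:fiber}, and put $\omega_\delta=\omega(\theta^\circ,\delta)$.

\medskip\noindent
\textit{One classifier serves many mixtures.} Given $(j,Y,\uv)$, the last $r$ coordinates of $\xv$ are Gaussian with mean $\theta_j\uv$ and covariance at least $\delta^2I_r$. Changing $\theta$ by $o(\delta)$ therefore changes the law of $(\xv,Y)$ by $o(1)$ in total variation. Applying \eqref{eq:choice} at $\theta^\delta$ gives
\[
\limsup_{\delta\to0}\,e(\omega_\delta,\theta^\circ+\delta b,\delta)\le\tfrac12-\tfrac\eta2\qquad\text{for every }b\in\Vc .
\]
Now let $b$ be $T$ times a standard Gaussian vector of $\Vc$, independent of $\xi$. By Fatou's lemma,
\begin{equation}\label{eq:average}
\limsup_{\delta\to0}\,\E_b\,e(\omega_\delta,\theta^\circ+\delta b,\delta)\le\tfrac12-\tfrac\eta2 .
\end{equation}
In this experiment $\omega_\delta$ does not depend on $b$, and the input is $(\uv,\theta^\circ_j\uv+\delta\zv')$ with $\zv'=\zv+b_j\uv$. So the classifier is a test of $Y$ based on $(j,\uv,\zv')$. The laws of this triple under $Y=1$ and $Y=-1$ do not depend on $\delta$. By \eqref{eq:average}, their total variation distance is at least $\eta$. By Pinsker's inequality, the Kullback--Leibler divergence of the first from the second is at least $2\eta^2$.

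\medskip\noindent
\textit{Few directions escape the blurring.} Given $(j,\uv)$, the vector $b_j\uv$ is a centered Gaussian with covariance $T^2S$, where $S=S(j,\uv)$ does not depend on $T$. Let $\lambda_1,\ldots,\lambda_r$ be the eigenvalues of $S$, and let $\nu(j,\uv)=\dim\ker S$. Along the $i$-th eigenvector, the variances of $\zv'$ under the two labels have ratio $1+h/(1+T^2\lambda_i)$. The divergence of $\Nc(0,1+t)$ from $\Nc(0,1)$ is $(t-\log(1+t))/2\le t^2/4$ for $t\ge0$. Therefore
\[
2\eta^2\le\frac{h^2}4\,\E\sum_{i=1}^r\frac1{(1+T^2\lambda_i)^2}.
\]
Letting $T\to\infty$, we get
\begin{equation}\label{eq:nullity}
\E\,\nu(j,\uv)\ge8\eta^2/h^2=\eta^3r/8 .
\end{equation}

On the other hand, $\av\in\ker S(j,\uv)$ means that $\av^Tb_j\uv=0$ for all $b\in\Vc$. Equivalently, the tuple with $\av\uv^T$ in position $j$ and zeros elsewhere lies in $\Vc^\perp$. Take independent copies $\uv_1,\ldots,\uv_{r'}$ of $\uv$. Almost surely they form a basis. Then $\Real^m$ is the direct sum, over all pairs $(j,i)$, of the spaces $\{\av\uv_i^T:\av\in\Real^r\}$ placed in position $j$. Their intersections with $\Vc^\perp$ also form a direct sum, so
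\[
\sum_{j=1}^K\sum_{i=1}^{r'}\nu(j,\uv_i)\le\dim\Vc^\perp\le W .
\]
Taking expectations and using \eqref{eq:nullity} gives $W\ge\eta^3Krr'/8$. Since $K\ge k/3$ and $rr'\ge n^2/5$, this contradicts the assumption on $W$.
\end{proof}

\begin{remark}
The proof uses nothing about the architecture except definability. In the worst case, then, a discriminative model for GMMs needs as many parameters as the generative model, up to a constant factor. This holds even though it is only asked for a label that is slightly better than a coin toss.
\end{remark}

\section{Necessity of depth for bounded GMMs}\label{sec:depth}

The network of Theorem~\ref{thm:bounded} has about $k$ layers. We now ask whether fewer would do. The hard mixtures in this section have all covariances between $\frac12I_n$ and $\frac32I_n$, and means of norm $O_\eta(k)$. In particular, Theorem~\ref{thm:bounded} applies to them with $\kappa=O_\eta(k)$.

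\begin{theorem}\label{thm:depth}
For every $\eta\in(0,1/4)$ there is $c_\eta>0$ such that the following holds for all large $n$ and all $k\ge2$. Let $N,L\ge1$ satisfy
\[
L\,N(N+n)\log(N+n)\le c_\eta\,kn^2 .
\]
Then there is an $O_\eta(k)$-bounded two-class GMM with at most $k$ components and $e^*\le\eta$, on which every ReLU network with at most $N$ nodes and at most $L$ hidden layers has error at least $\frac12-\eta$.
\end{theorem}

The weights here are unrestricted. For $k\le n$, a network with $O(n\log n)$ nodes must therefore have $\Omega(k/\log^3n)$ layers. So both the size and the depth in Theorem~\ref{thm:bounded} are optimal up to logarithmic factors.

For two hidden layers, Theorem~\ref{thm:depth} gives about $n\sqrt k$ nodes. Under a bound on the weights, and for the hinge loss, we can go well beyond this. The zero function has hinge loss $1$.

\begin{theorem}\label{thm:two}
Fix $\eta\in(0,1/4)$, $\beta\in(0,1)$ and $a\ge1$. There is $k_0$ such that the following holds for all large $n$, all $k_0\le k\le n$, and every $1$-Lipschitz $\sigma$ with $|\sigma(0)|\le1$. There is an $O_\eta(k)$-bounded two-class GMM with at most $k$ components and $e^*\le\eta$, such that every two-hidden-layer network $f$ with $n_2\le n^a$, parameters in $[-n^a,n^a]$ and $\E(1-Yf(\xv))_+\le1-\eta$ has
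\[
n_1\ge k\,n^{1-\beta}.
\]
\end{theorem}

In this setting costs do add up, and the first layer needs nearly $n$ nodes per component. For $k=n$, two hidden layers need $n^{2-\beta}$ nodes to reach hinge loss $1-\eta$. On the same GMM, a deep network with $O(n\log n)$ nodes and polynomially bounded weights reaches hinge loss $3\eta$. Theorems~\ref{thm:depth} and~\ref{thm:two} are proved in Appendix~\ref{app:depth}.

\section{Related work}

The closest results are the constructions in \cite{JNS} and \cite{ZH}. They approximate the discriminant functions pointwise on large sets, which is more than classification requires. Our networks may fail on a set of small probability, and the rounding step uses this freedom. Tikhomirov \cite{Tikhomirov} studies the training of deep networks on two Gaussians with a common covariance, where the optimal classifier is linear. Separations between one and two hidden layers appear in \cite{ES,Daniely,JNS,BGO}. Our results concern what further layers can do.

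Several ingredients of the upper bounds are classical. Packing integers into one number is Kronecker substitution. Digit extraction by networks goes back to \cite{BMM}, and underlies the approximation rates of \cite{Yarotsky} and the memorization bounds of \cite{VYS}. Saving a square root by splitting an address into two parts is familiar from the synthesis of threshold circuits \cite{Lupanov}. Here the packed digits are values of quadratic forms at the input, and Lemma~\ref{lem:chart} is what makes the count independent of conditioning.

Lower bounds on the number of parameters are known when the parameters must depend continuously on the target \cite{DHM}. Sontag \cite{Sontag} used o-minimal dimension to bound the number of parameters needed to shatter all sets in general position. Theorem~\ref{thm:lower} is in the same spirit, but it assumes no continuity and tolerates an error close to $1/2$. The replacement of a measure by a definable average is due to Karpinski and Macintyre \cite{KM}. Definability of modern architectures is discussed in \cite{Kratsios}. The proofs for Section~\ref{sec:depth} use the discriminator method of \cite{HMPST} and a correlation argument from statistical query theory \cite{Szorenyi}.

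\section{Remarks and conclusion}

The number of neurons needed to classify GMMs grows as the square root of the number of components, over nearly the whole range $k\le n^2$. For $k\le n$ this growth is caused by nearly degenerate covariances, since without them a near-linear number of neurons is enough.

Two qualifications should be kept in mind. First, we count neurons, as \cite{JNS} does. Some weights in our networks carry about $k\log Z$ significant bits, so fewer neurons does not mean less memory. We make no claim about training.

Second, some cases remain open. For $k$ much larger than $n^2$, the optimal size lies between $n\sqrt k$ and $k\log k$. For bounded GMMs at constant depth, our bounds on the classification error leave a gap between about $n\sqrt k$ and $nk$. Theorem~\ref{thm:two} reaches nearly $nk$ only for two hidden layers, the hinge loss and polynomially bounded weights.

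\appendix

\section{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

\textit{Basic operations.} Each of the following takes one layer and $O(1)$ ReLU nodes.
\begin{itemize}
\item Copying and maxima: $t=t_+-(-t)_+$ and $\max(t,t')=t+(t'-t)_+$.
\item Comparison: $(1+t/\gamma)_+-(t/\gamma)_+$ equals $1\{t\ge0\}$ unless $-\gamma<t<0$.
\item Multiplication by a bit: if $\chi\in\{0,1\}$ and $|t|\le R$, then
\begin{equation}\label{eq:gate}
\chi t=(t-R(1-\chi))_+-(-t-R(1-\chi))_+ .
\end{equation}
\end{itemize}
Suppose that $t\in[0,2^B)$ has fractional part at most $1-\gamma$. For $s=B-1,\ldots,0$, set $\chi_s=1\{t\ge2^s\}$ and replace $t$ by $t-2^s\chi_s$. Each comparison is exact. So a network of constant width and depth $O(B)$ produces the bits of $\lfloor t\rfloor$ one after another, and ends with $\lfloor t\rfloor$ and the fractional part. We call this \emph{extraction}.

Below, ``polynomial'' means at most $Z^{O(1)}$. The numbers $R,b,z_0,Q,B$ depend only on $n,k,\kappa,\epsilon$.

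\medskip\noindent
\textit{Rounding the input.} Let $R^2=2k(n\kappa+\kappa^2)/\epsilon$. By Markov's inequality, a $\kappa$-bounded Gaussian leaves the cube $(-R,R)^n$ with probability at most $\epsilon/(2k)$. For a $\kappa$-bounded component with weight in $[\epsilon/k,1]$, the quadratic function
\[
z_j(\uv)=\log(\pi_jp_j(\uv))
\]
has coefficients of polynomial magnitude. Its values and its Lipschitz constant on the cube are therefore polynomial. Choose an integer $b=O(\log Z)$ such that $\Delta=2R\,2^{-b}$ is at most $\kappa^{-1/2}$, and such that every such $z_j$ varies by at most $\epsilon$ on each subcube of side $\Delta$.

Let $t_i=(u_i+R)/\Delta$ and $\gamma=\epsilon/(6nk)$. Let $\Gc$ be the set of points of the cube at which every $t_i$ has fractional part at most $1-\gamma$. Under a $\kappa$-bounded Gaussian, $t_i$ has standard deviation at least one. Its density is unimodal and at most one, so the density of its fractional part is at most three. The total excluded probability is at most $\epsilon/(2k)+3n\gamma=\epsilon/k$. This proves (i).

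The network $\Phi$ runs $n$ extractions in parallel. On $\Gc$ it returns $\yv=(\lfloor t_1\rfloor,\ldots,\lfloor t_n\rfloor,1)$.

\medskip\noindent
\textit{Packing.} Choose a polynomial $z_0$ such that every $z_j$ as above satisfies $z_j+z_0\ge1+\log(k/\epsilon)$ on the cube. For $j\in\Jc$, the value of $z_j+z_0$ at the grid point $(\Delta y_i-R)_{i\le n}$ is $\yv^TA_j\yv$, for a matrix $A_j$ with polynomial entries. Let $Q=(n+1)^24^b/\epsilon$, and round each entry of $QA_j$ to the nearest integer to get $\bar A_j$. For $j\notin\Jc$, put $\bar A_j=0$.

The numbers $D_j=\yv^T\bar A_j\yv$ are integers. For $\uv\in\Gc$ and $j\in\Jc$,
\begin{equation}\label{eq:digits}
|D_j/Q-z_j(\uv)-z_0|\le2\epsilon,\qquad\text{and hence}\qquad D_j\ge Q\log(k/\epsilon).
\end{equation}
All $D_j$ lie in $[0,2^B)$ for an integer $B=O(\log Z)$. Define
\[
M=\sum_{j=1}^k2^{-(B+1)(j-1)}\bar A_j,\qquad P=\yv^TM\yv=\sum_{j=1}^k2^{-(B+1)(j-1)}D_j .
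\]

\medskip\noindent
\textit{Unpacking.} The network $\Psi$ receives $\yv$ and $\vv=M\yv$, whose entries are polynomial. For each $i$ in parallel, it extracts the bits $\chi_s$ of $y_i$ and accumulates $y_iv_i=\sum_s2^s\chi_sv_i$ using \eqref{eq:gate}. Summing over $i$ gives $P$ exactly. This takes $O(nb)$ nodes and $O(b)$ layers.

The rest of $\Psi$ has constant width. The integer part of $P$ is $D_1$, and its fractional part is at most $(2^B-1)/(2^{B+1}-1)<1/2$. Extraction with $\gamma=1/2$ yields both. Multiplying the fractional part by $2^{B+1}$ and repeating yields $D_2,\ldots,D_k$ in turn. We keep a copy of $P$ and make two such passes.

The first pass computes $D^*=\max_jD_j$. In the second, as each $D_j$ appears, we compute
\[
w_j=\exp\big((D_j-D^*)/Q\big).
\]
To do so, start from $w=1$, extract the bits $\chi_s$ of the integer $D^*-D_j$, and for each $s$ replace $w$ by $w-(1-e^{-2^s/Q})\chi_sw$.

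Number the components so that each class is an interval. The second pass then produces the sums $S_i=\sum_{j\in\Tc_i}w_j$ one after another. It stores only the largest sum so far and its index. The differences $S_i-S_{i'}$ range over a finite set that does not depend on $M$, so the comparisons are exact for a small enough $\gamma$. The stored index is updated by \eqref{eq:gate}. The two passes take $O(kB)$ layers and end with an index $i^*$ that maximizes $S_i$. The $i$-th output of $\Psi$ is $i\,i^*-i^2/2$. It is largest at $i=i^*$, with margin at least $1/2$.

\medskip\noindent
\textit{Accuracy.} We may assume $\Jc\ne\emptyset$. Let $\lambda=\exp(z_0-D^*/Q)$. By \eqref{eq:digits}, $w_j$ is within a factor $e^{2\epsilon}$ of $\lambda\pi_jp_j(\uv)$ for $j\in\Jc$, and $w_j\le\epsilon/k$ for $j\notin\Jc$. Also $\max_iS_i\ge1$. Hence any $i$ with $S_i\ge\max_{i'}S_{i'}-\epsilon$ satisfies
\begin{equation}\label{eq:nearmax}
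\lambda e^{2\epsilon}d_i^{\Jc}(\uv)\ge S_i-\epsilon\ge(1-2\epsilon)\max_{i'}S_{i'}\ge(1-2\epsilon)\lambda e^{-2\epsilon}\max_{i'}d_{i'}^{\Jc}(\uv).
\end{equation}
Since $(1-2\epsilon)e^{-4\epsilon}\ge1-6\epsilon$, this proves (ii). \qed

\medskip\noindent
\textit{The hinge loss in Theorem~\ref{thm:bounded}.} Only the final comparisons of the $S_i$ may use parameters of more than polynomial magnitude. For two classes, omit them, and let $f$ be $(S_{+1}-S_{-1})/\epsilon$ clipped to $[-1,1]$. The hinge loss of $f$ is twice the error of the randomized classifier that declares $+1$ with probability $(1+f)/2$. On $\Gc$, this classifier declares only classes to which \eqref{eq:nearmax} applies. Lemma~\ref{lem:partial} bounds its error by $e^*+8\epsilon$, as before.

\section{Proof of Lemma~\ref{lem:chart}}

Write $\E_l$ for expectation under $p_l$, and let $S_{lj}=\E_l[U_j(\xv)U_j(\xv)^T]$.

\medskip\noindent
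\textit{One measurement per component.} Fix $j$, and let $\vv_l$ be a top unit eigenvector of $S_{lj}$. Let $\gv$ be a standard Gaussian vector. The probability that $|\langle\gv,\vv_l\rangle|<1/(2k)$ for some $l$ is at most $0.4$. The probability that $\norm{\gv}>2\sqrt n$ is at most $1/4$. So some unit vector $\gv_j$ has $|\langle\gv_j,\vv_l\rangle|\ge1/(4k\sqrt n)$ for all $l$. Put
\[
s_j(\xv)=\langle\gv_j,U_j(\xv)\rangle,\qquad\tau_{lj}^2=\E_l\,s_j^2=\gv_j^TS_{lj}\gv_j .
\]
Then $\tau_{jj}=1$. Since the top eigenvalue of $S_{lj}$ is at least $\tr S_{lj}/n$,
\begin{equation}\label{eq:trace}
\tr S_{lj}\le16k^2n^2\tau_{lj}^2 .
\end{equation}

\medskip\noindent
\textit{The selection rule.} Let $\zeta=\epsilon/(3k)$, and write $l\to j$ if $\tau_{lj}\le\zeta^{-2}$. This relation does not depend on the input. Define the set of candidates
\[
\Cc(\xv)=\{j:|s_j(\xv)|\le1/\zeta\}.
\]
Let $a$ be the least candidate such that $a\to j$ for every candidate $j$, if there is one.

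A real Gaussian variable $s$ with $\E s^2=\tau^2$ has density at most $1/\tau$ on $[-\tau/4,\tau/4]$. This is clear if its standard deviation is at least $\tau/2$. Otherwise the interval is at distance more than $\tau/2$ from the mean, and a Gaussian density at distance $t$ from its mean is at most $1/(4t)$. Hence $\P(|s|\le\zeta\tau)\le2\zeta$.

Now let $\xv\sim p_l$. Then $l\in\Cc(\xv)$ except with probability $\zeta^2$. If $l\not\to j$, then $1/\zeta<\zeta\tau_{lj}$, so $j\in\Cc(\xv)$ has probability at most $2\zeta$. Thus, except with probability $\zeta^2+2k\zeta\le\epsilon$, the index $l$ is a candidate and $l\to j$ for every candidate $j$. In that case $a$ exists, and both $a\to l$ and $l\to a$ hold.

Let $\Nc(\muv',\Sigma')$ be the image of $p_l$ under $U_a$. By \eqref{eq:trace},
\[
\tr\Sigma'+\norm{\muv'}^2=\tr S_{la}\le\kappa,\qquad\tr(\Sigma'^{-1})=\tr(\Sigma_l^{-1}\Sigma_a)\le\tr S_{al}\le\kappa .
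\]
So this image is $\kappa$-bounded.

\medskip\noindent
\textit{The network.} Two comparisons give the bit $\chi_j=1\{j\in\Cc(\xv)\}$. For a small enough $\gamma$, all these bits are exact except with probability $\epsilon$, under each $p_l$. Two more layers of $k$ nodes compute
\[
\chi'_i=\Big(\chi_i-\sum_{j:\,i\not\to j}\chi_j\Big)_+,\qquad\chi''_i=\Big(\chi'_i-\sum_{i'<i}\chi'_{i'}\Big)_+ .
\]
When the bits are exact and $a$ exists, $\chi''$ is the $a$-th basis vector. \qed

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}

Index the matrices by their row and column $(i,j)$ in the array, and fill unused positions with zero matrices. Let $\chi_i$ and $\chi'_j$ be the row and column bits of $a$. The first layer copies the column bits and computes $\chi_i\vv$ for all rows $i$, using \eqref{eq:gate}. The vectors
\[
\vv_j=\sum_iM_{(i,j)}(\chi_i\vv)
\]
are linear in the outputs of this layer, and they are bounded when $\norm{\vv}\le R$. The second layer computes $\chi'_j\vv_j$ for all columns $j$, again by \eqref{eq:gate}. The sum of these vectors is $M_a\vv$. Each layer has $O(n\sqrt k)$ nodes. \qed

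\section{Proof of Lemma~\ref{lem:fiber}}\label{app:fiber}

We use the $C^1$ cell decomposition theorem \cite[Chs.~3 and 7]{vdD}. Given finitely many definable subsets of $\Real^{m+1}$ and a definable map, it partitions $\Real^{m+1}$ into finitely many cells, so that each given set is a union of cells and the map is $C^1$ on each cell in its domain. The cells project onto a finite partition of $\Real^m$ into cells. Over each of these, they are the graphs of finitely many ordered continuous functions and the bands that these graphs delimit. A cell is either open or nowhere dense.

Call $\Uc\times(0,\delta_0)$ a \emph{box} if $\Uc$ is an open ball. A \emph{sub-box} of it is a box contained in it whose ball has closure inside $\Uc$. We claim:
\begin{quote}
$(*)$ Given a finite definable partition of a box and a definable map on the box, some sub-box lies in a single part, and the map is $C^1$ on it.
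\end{quote}
To see this, take a cell decomposition as above. One of the projected cells is an open subset of $\Uc$. Over it, the lowest cell inside the box is a band $\{0<\delta<g(\theta)\}$, with $g$ continuous and positive. On a small closed ball $g$ is bounded away from zero, which proves $(*)$.

Extend $\omega$ by zero outside $\Sc$. Apply $(*)$ to a box in $\Theta\times(0,1)$, partitioned by $\Sc$ and its complement. By the hypothesis on $\Sc$, the resulting sub-box lies in $\Sc$. On it, let $\Pi(\theta,\delta)$ be the orthogonal projection onto the kernel of the derivative $\partial_\theta\omega(\theta,\delta)$. The map $\Pi$ is definable and bounded, and $\tr\Pi\ge m-W$. By $(*)$ again, we may pass to a box $\Uc_0\times(0,\delta_0)$ on which $\Pi$ is $C^1$ as well.

For $i=1,2,\ldots$, partition the range of $\Pi$ into finitely many definable sets of diameter at most $1/i$, and apply $(*)$ to their preimages. This gives successive sub-boxes $\Uc_i\times(0,\delta_i)$ on which $\Pi$ varies by at most $1/i$. By compactness, some $\theta^\circ$ lies in every $\Uc_i$. Then $\Pi(\theta,\delta)$ has a limit $\Pi^\circ$ as $(\theta,\delta)\to(\theta^\circ,0)$. The limit is an orthogonal projection of trace at least $m-W$. Let $\Vc$ be its range.

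Fix $b\in\Vc$ and a small $\delta$, and solve
\[
\dot\theta(t)=\Pi(\theta(t),\delta)\,b,\qquad\theta(0)=\theta^\circ .
\]
The speed is at most $\norm b$, so the solution exists and stays in $\Uc_0$ for $0\le t\le\delta$. Its velocity lies in the kernel of $\partial_\theta\omega$, so $\omega(\theta(t),\delta)$ is constant. Finally, since $\Pi^\circ b=b$,
\[
\theta(\delta)-\theta^\circ-\delta b=\int_0^\delta\big(\Pi(\theta(t),\delta)-\Pi^\circ\big)b\,dt=o(\delta).
\]
Take $\theta^\delta=\theta(\delta)$. \qed

\section{Proofs of Theorems~\ref{thm:depth} and~\ref{thm:two}}\label{app:depth}

\textit{A family of bounded GMMs.} Fix an integer $q\ge1$, and put $H=18/\sqrt\eta$ and $h=H/\sqrt n$. Let $n$ be large in terms of $q$ and $\eta$, so that in particular $qh\le1/2$. Let $n^{-1/2}\le s\le1/(4q^2H^2)$.

There is a set $\Ac$ of at least $\exp(s^2n^2)$ symmetric $n\times n$ matrices such that, for all distinct $A,A'\in\Ac$,
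\[
\norm A_{\rm op}\le1,\qquad\tr A^2=n/9,\qquad|\tr AA'|\le sn .
\]
Indeed, let $A$ be a random symmetric matrix with independent entries $\pm1/(3\sqrt n)$ on and above the diagonal. The second condition always holds, and the first holds with probability at least $1/2$ for large $n$ \cite{FK}. For a fixed $A'$ of this form, the third fails with probability at most $2\exp(-20s^2n^2)$, by Hoeffding's inequality. So a maximal set satisfying the conditions has at least $\frac14\exp(20s^2n^2)$ elements.

For $(A_1,\ldots,A_K)\in\Ac^K$, define a GMM with $K(q+1)$ components. Draw a group $j\in[K]$ uniformly, and independently draw $l\in\{0,\ldots,q\}$ with probability $\lambda_l=2^{-q}\binom ql$. Then set
\[
Y=(-1)^l,\qquad\xv\sim\Nc(\muv_j,I_n+lhA_j),\qquad\muv_j=(4j/\sqrt\eta)\,\ev_1,
\]
where $\ev_1$ is the first basis vector. By Chebyshev's inequality, $x_1$ identifies $j$ except with probability $\eta/2$. The statistic $(\xv-\muv_j)^TA_j(\xv-\muv_j)$ has mean $\tr A_j+lH\sqrt n/9$ and variance at most $n/2$. So it identifies $l$ except with probability $162/H^2=\eta/2$. Hence $e^*\le\eta$.

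Inner products and norms of functions below are those of $L^2(\Nc({\bf0},I_n))$. Let $g_A$ be the density of the signed measure $\sum_l(-1)^l\lambda_l\,\Nc({\bf0},I_n+lhA)$ with respect to $\Nc({\bf0},I_n)$. For a function $\phi$, write $\phi_j=\phi(\muv_j+\cdot)$. Then
\[
\E[Y\phi(\xv)\mid j]=\langle\phi_j,g_{A_j}\rangle .
\]

\begin{lemma}\label{lem:list}
Let $\Gamma=\exp(q^2H^2/2)$. Then $\norm{g_A}\le\Gamma$ for all $A\in\Ac$. If $\tau>0$ satisfies $\tau^2\ge8(2q^2H^2s)^q$ and $\norm\phi\le1$, then at most $2\Gamma^2/\tau^2$ matrices $A\in\Ac$ have $|\langle\phi,g_A\rangle|\ge\tau$.
\end{lemma}

\begin{proof}
A Gaussian integral gives
\[
\langle g_A,g_{A'}\rangle=\sum_{l,l'}(-1)^{l+l'}\lambda_l\lambda_{l'}\,G(ll'),
\]
where
\[
G(z)=\det(I_n-zh^2AA')^{-1/2}=\exp\sum_{p\ge1}\frac{(zh^2)^p\tr\big((AA')^p\big)}{2p}.
\]
For $A'=A$, we have $G(ll')\le\exp(q^2h^2\tr A^2)\le\Gamma^2$. This proves the first claim.

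Let $A'\ne A$, and let $z$ be complex with $|z|\le1/(2H^2s)$, so that $|z|h^2\le1/(2sn)$. In the exponent, the term $p=1$ has modulus at most $1/4$. Since $|\tr((AA')^p)|\le n$, the other terms add up to at most $1/(8s^2n)\le1/8$. Thus $|G(z)|\le2$, and the Taylor coefficients of $G$ satisfy $|G_p|\le2(2H^2s)^p$.

The sum $m_p=\sum_l(-1)^l\lambda_ll^p$ is a multiple of a $q$-th finite difference. It vanishes for $p<q$, and always $|m_p|\le q^p$. Therefore
\[
|\langle g_A,g_{A'}\rangle|=\Big|\sum_{p\ge q}G_pm_p^2\Big|\le4(2q^2H^2s)^q\le\tau^2/2 .
\]
If $t$ matrices have $|\langle\phi,g_A\rangle|\ge\tau$, then with suitable signs
\[
t^2\tau^2\le\Big\|\sum\pm g_A\Big\|^2\le t\,\Gamma^2+t^2\tau^2/2 .
\]
This gives $t\le2\Gamma^2/\tau^2$.
\end{proof}

In both proofs we draw $A_1,\ldots,A_K$ independently and uniformly from $\Ac$. We show that the resulting GMM is hard with positive probability.

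\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Take $q=1$, $K=\lfloor k/2\rfloor$, $\tau=\eta/2$ and $s=\tau^2/(16H^2)$.

We use two published bounds. A ReLU architecture with $W$ parameters and $L$ layers has VC dimension $O(WL\log W)$ \cite{BHLM}. For $\rho<1$, a class of $\pm1$-valued functions of VC dimension $V$ contains a $\rho$-net of size $(2/\rho)^{O(V)}$ in $L^2$ of any probability measure \cite{Haussler}.

There are at most $2^N$ layered architectures with at most $N$ nodes, and each has $W=O(N(N+n))$. So all the classifiers in question have an $(\eta/\Gamma)$-net in $L^2\big(\frac1K\sum_j\Nc(\muv_j,I_n)\big)$ of size
\[
\exp\big(O_\eta(LN(N+n)\log(N+n))\big).
\]
This net does not depend on the $A_j$.

Suppose that one of the classifiers has error less than $\frac12-\eta$, that is, correlation more than $2\eta$ with $Y$. By the Cauchy--Schwarz inequality, some $\phi$ in the net has $\frac1K\sum_j\langle\phi_j,g_{A_j}\rangle>\eta$. Each term is at most one, so at least $\eta K/2$ terms are at least $\tau$. For a fixed $\phi$, Lemma~\ref{lem:list} bounds the probability of this by
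\[
2^K\Big(\frac{2\Gamma^2}{\tau^2}\,e^{-s^2n^2}\Big)^{\eta K/2}\le\exp(-\eta Ks^2n^2/4)
\]
for large $n$. If $c_\eta$ is small enough, the union bound over the net is less than one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $s=n^{-\beta/3}$, $k_0=q+1$ and $K=\lfloor k/(q+1)\rfloor$, with $q$ chosen below. The constants $C_1,\ldots,C_4$ depend only on $a$. We take $n$ large in terms of $a,\beta,\eta,q$, so that $\Gamma\le n$ and $\norm{\muv_j}\le n^2$. By adding idle nodes, it suffices to rule out $n_1=\lfloor kn^{1-\beta}\rfloor$.

Suppose that such a network $f$ has hinge loss at most $1-\eta$. The loss is nonnegative, so at least $\eta K/2$ groups have conditional loss at most $1-\eta/2$. Call these groups \emph{solved}. Since $(1-t)_+\ge1-t$, a solved group $j$ has $\langle f_j,g_{A_j}\rangle\ge\eta/2$. Constants are orthogonal to $g_{A_j}$, so the output $\phi$ of some node in the second hidden layer satisfies
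\[
|\langle\phi_j,g_{A_j}\rangle|\ge\eta n^{-2a}/2 .
\]

We have $|\phi(\xv)|\le n^{C_1}(1+\norm\xv)$. Changing each parameter by at most $\rho\le1$ changes $\phi(\xv)$ by at most $\rho\,n^{C_1}(1+\norm\xv)$. Round all parameters to multiples of $n^{-C_2}$, with $C_2$ large enough that the correlation above drops by at most half. After division by $n^{C_1+3}$, the rounded node gives a function $\tilde\phi$ with
\begin{equation}\label{eq:node}
\norm{\tilde\phi_j}\le1,\qquad|\langle\tilde\phi_j,g_{A_j}\rangle|\ge\tau:=n^{-C_3}.
\end{equation}
Fix an integer $q>6C_3/\beta$. Then Lemma~\ref{lem:list} applies with this $\tau$ for large $n$.

There are at most $\exp(C_4nn_1\log n)$ rounded first layers. For each of them, there are at most $\exp(C_4n_1\log n)$ rounded nodes in the second layer. Fix a rounded first layer and a group $j$. By Lemma~\ref{lem:list}, the probability over $A_j$ that some such node satisfies \eqref{eq:node} is at most
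\[
\exp(C_4n_1\log n)\cdot\frac{2\Gamma^2}{\tau^2}\cdot e^{-s^2n^2}\le e^{-s^2n^2/2}.
\]
Here we used $n_1\le n^{2-\beta}$ and $s^2n^2=n^{2-2\beta/3}$. For a fixed first layer, these events are independent over $j$. So the probability that some network solves $\eta K/2$ groups is at most
\[
\exp\big(C_4kn^{2-\beta}\log n\big)\cdot2^K\cdot\exp\big(-\eta Kn^{2-2\beta/3}/4\big).
\]
Since $K\ge k/(2q+2)$, this is less than one for large $n$.
\end{proof}

\end{document}
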